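# Covariance Steering with Common Free-Final Time: A Short Proof of the Criteria for Finite and Asymptotic Hamiltonian-Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selim, Liu, Ganguly, and Tsiotras recently studied the steering of a controllable linear time-invariant stochastic system between two distinct positive-definite covariances, with quadratic cost and free final time. They assume that the long-horizon limit of the optimal covariance trajectories settles at a positive-definite matrix. Under this assumption they give sufficient conditions for the Hamiltonian to vanish at a finite final time, and they characterize when it vanishes in the infinite-horizon limit. This article gives a short proof of both theorems. The terminal constraint bounds the closed-loop transition matrix, and a Gramian formula then forces the initial co-state to converge to the maximal solution of the algebraic Riccati equation. This step does not use the settling assumption, and it gives the limit of the Hamiltonian explicitly. We also show that the finite final time in the first theorem can be chosen globally optimal.

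## 1. Introduction

Covariance steering asks for the cheapest feedback that moves a noisy linear system from one Gaussian distribution to another. When the duration of the transfer is also optimized, it is not clear that a best duration exists. Very fast transfers are expensive, but the cost of slow ones may keep decreasing forever. The relevant quantity is the Hamiltonian $H_T$ of the problem with fixed horizon $T$, which is the derivative of the optimal cost with respect to $T$.

### 1.1. Related Literature

The assignment of steady-state covariances goes back to Hotz and Skelton [HS87]. Chen, Georgiou, and Pavon [CGP16] treated the finite-horizon problem by completion of squares. Liu and Tsiotras [LT24a, LT24b] proved that it has a unique solution on each fixed horizon, even when the noise and the control enter through different channels. A numerical method for free final time appears in [Pil26]. For Schrödinger bridges and related models, the derivative of the cost in the horizon and the long-horizon behavior are studied in [CT21, CCG20].

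The closest work is [SLGT26], whose two main theorems are the subject of this article. Its Theorem IV.1 gives three conditions, each sufficient for $H_T$ to have a finite zero. Its Theorem V.2 characterizes the case $H_T\to0$ as $T\to\infty$. Both are stated under Assumptions 2.1 and 3.1 below. We know of no proof of them other than the original one.

### 1.2. Issues and Proposed Approach

The proof in [SLGT26] evaluates the Hamiltonian far along a limiting trajectory. It extracts forward and backward limiting arcs by the Arzelà–Ascoli theorem and bounds their cost by a comparison trajectory. It then applies LaSalle's principle to both arcs, with a case analysis of the spectrum of the drift. The converse direction uses Barbalat's lemma, and short horizons require blow-up rates of inverse Gramians.

The Hamiltonian is conserved, so we evaluate it at $t=0$, where the covariance is prescribed. Only the initial co-state is then unknown. It is an affine function of the closed-loop transition matrix over $[0,T]$. That matrix is bounded because of the terminal constraint, and its coefficient tends to zero. This one estimate replaces the analysis of limiting arcs. For short horizons we need only that the optimal cost diverges.

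Several ingredients are borrowed. Subtracting a solution of the algebraic Riccati equation is classical [Wil71]. For zero state cost, formula (11) for the transition matrix is in [LT24a]. The link between a vanishing inverse Gramian and the algebraic Riccati equation appears in the work of Priola and Zabczyk [PZ03]. Differentiating the cost by an envelope argument is standard; see, for example, [CCG20]. We include proofs of these steps.

### 1.3. Technical Contributions

For a controllable system with distinct positive-definite endpoint covariances (Assumption 2.1), we obtain the following.

- **(C-a)** We compute the limits, as $T\to\infty$, of the initial co-state, the Hamiltonian, and the covariance trajectory (Theorem 5.1).
- **(C-b)** Adding the settling assumption of [SLGT26] (Assumption 3.1), we deduce both of its main theorems (Theorems 4.1 and 5.2). In the first, we obtain a globally optimal final time in place of a candidate.
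- **(C-c)** We show by an example that the settling assumption cannot be deleted from either of the two original statements.

Beyond basic facts on differential equations and controllability, we quote three results. One is the fixed-horizon existence and uniqueness theorem of [LT24b], which [SLGT26] also quotes and which is needed to define $H_T$. The other two are textbook results: the existence of the maximal Riccati solution, and invariance of domain. No result of [SLGT26] is used.

### 1.4. Organization

Sections 2 and 3 set up the problem. Section 4 states the finiteness theorem, and Section 5 states the long-horizon results. The proofs are in Appendices A–C.

### 1.5. Notation

We write $\mathbb S^n$ for the real symmetric $n\times n$ matrices, ordered by $\succeq$ and $\succ$. The symbol $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm. The letter $C$ denotes a constant that does not depend on the horizon.

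## 2. Problem Formulation

Consider the system

$$
dx=(Ax+Bu)\,dt+\Gamma\,dw,\qquad x(0)\sim\mathcal N(0,\Sigma_0). \tag{1}
$$

Here $x(t)\in\mathbb R^n$, the matrices $A,B,\Gamma$ are constant, and $w$ is a standard Brownian motion independent of $x(0)$. Fix weights $Q\succeq0$, $R\succ0$, and $\varpi\ge0$. The goal is to choose a deterministic time $T>0$ and a control that achieves $x(T)\sim\mathcal N(0,\Sigma_{\rm f})$ while minimizing

$$
\frac12\,\mathbb E\int_0^T\big(\varpi+x^\top Qx+u^\top Ru\big)\,dt .
$$

Put $D=\Gamma\Gamma^\top$ and $G=BR^{-1}B^\top$. Both may be singular.

**Assumption 2.1 (Standing assumptions).** $(A,B)$ is controllable, $\Sigma_0\succ0$, $\Sigma_{\rm f}\succ0$, and $\Sigma_0\ne\Sigma_{\rm f}$.

## 3. Deterministic Reformulation

The theorems of [SLGT26] concern the following form of the problem, in which $u=K(t)x$ and $\Sigma(t)$ is the covariance of $x(t)$.

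**Problem 1.** Over $T>0$ and piecewise continuous gains $K$, minimize

$$
J(T,K)=\frac12\int_0^T\Big(\varpi+\operatorname{tr}\big((Q+K^\top RK)\Sigma\big)\Big)\,dt
$$

subject to $\Sigma(0)=\Sigma_0$, $\Sigma(T)=\Sigma_{\rm f}$, and

$$
\dot\Sigma=(A+BK)\Sigma+\Sigma(A+BK)^\top+D. \tag{2}
$$

Let $V(T)$ be the infimum of $J(T,\cdot)$ over the feasible gains. Let $\Psi$ be the closed-loop transition matrix, so that $\dot\Psi=(A+BK)\Psi$ and $\Psi(0)=I$. Since $D\succeq0$, variation of constants shows that the solution of (2) starting at $\Sigma_0$ satisfies

$$
\Sigma(t)\succeq\Psi(t)\Sigma_0\Psi(t)^\top\succ0. \tag{3}
$$

### 3.1. Covariance–Riccati System

For $\Pi\in\mathbb S^n$, set

$$
\mathcal R(\Pi)=Q+A^\top\Pi+\Pi A-\Pi G\Pi,\qquad K_\Pi=-R^{-1}B^\top\Pi .
$$

The optimality system consists of a Riccati equation for the co-state $\Pi$ and equation (2) with $K=K_\Pi$:

$$
\dot\Pi=-\mathcal R(\Pi),\qquad
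\dot\Sigma=(A-G\Pi)\Sigma+\Sigma(A-G\Pi)^\top+D. \tag{4}
$$

**Fact 3.1** ([LT24b, Lemma 8], after rescaling time). *Let $(A,B)$ be controllable and $T>0$. For any prescribed positive-definite values of $\Sigma(0)$ and $\Sigma(T)$, system (4) has exactly one solution $(\Sigma,\Pi):[0,T]\to\mathbb S^n\times\mathbb S^n$.*

We write $(\Sigma_T,\Pi_T)$ for the solution with endpoints $\Sigma_0$ and $\Sigma_{\rm f}$.

Suppose that $\dot\Pi=-\mathcal R(\Pi)$ and that $\Sigma$ solves (2) with an arbitrary gain $K$. The product rule gives the completion-of-squares identity

$$
\operatorname{tr}\big((Q+K^\top RK)\Sigma\big)+\frac{d}{dt}\operatorname{tr}(\Pi\Sigma)
=\operatorname{tr}(\Pi D)+\operatorname{tr}\big((K-K_\Pi)^\top R(K-K_\Pi)\Sigma\big). \tag{5}
$$

Take $\Pi=\Pi_T$ and integrate. On feasible gains, $2J(T,K)$ equals a constant plus the integral of the last term of (5). By (3), this term is nonnegative and vanishes only where $K=K_{\Pi_T}$. Hence $K_{\Pi_T}$ is optimal, and $\Sigma_T$ is the unique optimal covariance trajectory for the horizon $T$.

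### 3.2. Infinite Horizon Case

**Fact 3.2** ([Wil71]; [LR95, Section 9.1]). *If $(A,B)$ is controllable, $Q\succeq0$, and $R\succ0$, then there is $P\succeq0$ with $\mathcal R(P)=0$ such that every $\Pi\in\mathbb S^n$ with $\mathcal R(\Pi)=0$ satisfies $\Pi\preceq P$.*

From now on $P$ denotes this maximal solution, and

$$
F=A+BK_P=A-GP .
$$

The matrix $F$ need not be Hurwitz.

The next hypothesis is Assumption III.1 of [SLGT26]. It is in force only where we say so.

**Assumption 3.1 (Settling).** The limiting trajectory $\Sigma_\star(t)=\lim_{T\to\infty}\Sigma_T(t)$ converges, as $t\to\infty$, to a matrix $\Sigma_\infty\succ0$.

Theorem 5.1 will show that $\Sigma_\star$ exists under Assumption 2.1 alone.

## 4. Hamiltonian-Zeros and Finite Final Times

The Hamiltonian of Problem 1 is

$$
H(\Sigma,\Pi)=\tfrac12\Big(\varpi+\operatorname{tr}\big(\mathcal R(\Pi)\Sigma\big)+\operatorname{tr}(\Pi D)\Big). \tag{6}
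$$

Along (4), the gradients of $2H$ in $\Sigma$ and $\Pi$ are $-\dot\Pi$ and $\dot\Sigma$, respectively. Thus $H$ is constant along $(\Sigma_T,\Pi_T)$, and we call its value $H_T$.

**Definition 4.1** ([SLGT26]). A time $T\in(0,\infty)$ is a *Hamiltonian-zero*, or a *finite candidate optimal final time*, if $H_T=0$. Problem 1 has an *asymptotic Hamiltonian-zero* if $H_T\to0$ as $T\to\infty$.

The following proposition relates these notions to the optimal cost. It is proved in Appendix A.

**Proposition 4.1.** *Under Assumption 2.1, $V$ is differentiable on $(0,\infty)$ with $V'(T)=H_T$, and $V(T)\to\infty$ as $T\to0^+$.*

A best final time therefore exists whenever $H_T$ has a positive limit at infinity. This leads to the first main theorem.

**Theorem 4.1 (Finiteness of the optimal final time).** *Let Assumption 2.1 hold, together with one of the following:*

- *(a) $\varpi>0$;*
- *(b) Assumption 3.1 holds and $Q\ne0$;*
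- *(c) Assumption 3.1 holds and $AS+SA^\top+D=0$ has no solution $S\succ0$.*

*Then $V$ attains its minimum over $(0,\infty)$ at some $T^*$, and $H_{T^*}=0$.*

This contains [SLGT26, Theorem IV.1]. The proof uses the results of the next section and is given in Appendix C.

## 5. Hamiltonian-Zeros in the Infinite-Horizon Limit

### 5.1. The Limit of the Co-state

The next theorem contains all the long-horizon analysis that we need. It is proved in Appendix B.

**Theorem 5.1.** *Under Assumption 2.1, as $T\to\infty$,*

$$
\Pi_T(0)\to P,\qquad H_T\to H_\infty:=\tfrac12\big(\varpi+\operatorname{tr}(PD)\big)\ge0 .
$$

*Moreover, $\Sigma_T$ converges uniformly on bounded intervals to the solution of*

$$
\dot\Sigma_\star=F\Sigma_\star+\Sigma_\star F^\top+D,\qquad\Sigma_\star(0)=\Sigma_0. \tag{7}
$$

**Remark 5.1.** Assumption 3.1 is thus a condition on the constant-coefficient linear equation (7). It holds, for instance, when $F$ is Hurwitz and $(F,\Gamma)$ is controllable, since then $\Sigma_\star(t)\to\int_0^\infty e^{Fs}De^{F^\top s}\,ds\succ0$.

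### 5.2. The Asymptotic Gateway

**Definition 5.1** ([SLGT26]). The *Asymptotic Gateway* is the set

$$
\mathcal G_\infty=\big\{S\succ0:\ AS+SA^\top+D=0,\ \operatorname{tr}(QS)=0\big\}.
$$

The second main theorem is [SLGT26, Theorem V.2]. In Appendix B we derive it from Theorem 5.1 by applying (5) to constant trajectories.

**Theorem 5.2.** *Under Assumptions 2.1 and 3.1, Problem 1 has an asymptotic Hamiltonian-zero if and only if $\varpi=0$ and $\mathcal G_\infty\ne\varnothing$.*

### 5.3. Discussion of the Settling Assumption

Theorem 5.1 does not need Assumption 3.1, but Theorems 4.1(c) and 5.2 do.

**Example 5.1.** Take $A=\operatorname{diag}(0,-1)$, $B=R=\Sigma_0=I$, $Q=D=0$, $\varpi=0$, and $\Sigma_{\rm f}=\operatorname{diag}(9,1)$. The least value of $\int_0^T\|u\|^2dt$ for a transfer from a point $a$ to a point $b$ is

$$
\frac{(b_1-a_1)^2}{T}+\frac{2(b_2-e^{-T}a_2)^2}{1-e^{-2T}} .
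$$

When $a$ and $b$ have covariances $\Sigma_0$ and $\Sigma_{\rm f}$, the Cauchy–Schwarz inequality shows that the expectation is smallest for $b=(3a_1,a_2)$. The corresponding paths are

$$
x_1(t)=\Big(1+\frac{2t}{T}\Big)a_1,\qquad x_2(t)=\frac{\cosh(t-T/2)}{\cosh(T/2)}\,a_2 .
$$

Both factors are positive, so these paths come from a diagonal feedback gain. Therefore

$$
V(T)=\frac2T+\tanh\frac T2,\qquad H_T=-\frac{2}{T^2}+\frac{1}{2\cosh^2(T/2)}<0 .
$$

The equation $AS+SA^\top=0$ forces $S_{22}=0$, so it has no positive-definite solution. Yet there is no finite Hamiltonian-zero, and $H_T\to0$.

## 6. Conclusion

For a controllable system with distinct positive-definite endpoint covariances, the slope of the optimal cost tends to $\frac12(\varpi+\operatorname{tr}(PD))$ as the horizon grows. When this number is positive, an optimal finite final time exists. The settling assumption of [SLGT26] is used at a single point, to pass from $\operatorname{tr}(PD)=0$ to a nonempty Asymptotic Gateway.

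## References

- **[CCG20]** G. Clerc, G. Conforti, and I. Gentil, *Long-time behaviour of entropic interpolations*, arXiv:2007.07594 (2020).
- **[CGP16]** Y. Chen, T. T. Georgiou, and M. Pavon, *Optimal steering of a linear stochastic system to a final probability distribution, Parts I and II*, IEEE Trans. Automat. Control 61 (2016), 1158–1169 and 1170–1180.
- **[CT21]** G. Conforti and L. Tamanini, *A formula for the time derivative of the entropic cost and applications*, J. Funct. Anal. 280 (2021); arXiv:1912.10555.
- **[Hat02]** A. Hatcher, *Algebraic Topology*, Cambridge University Press, 2002.
- **[HS87]** A. Hotz and R. E. Skelton, *Covariance control theory*, Internat. J. Control 46 (1987), 13–32.
- **[LR95]** P. Lancaster and L. Rodman, *Algebraic Riccati Equations*, Oxford University Press, 1995.
- **[LT24a]** F. Liu and P. Tsiotras, *Optimal covariance steering for continuous-time linear stochastic systems with martingale additive noise*, IEEE Trans. Automat. Control 69 (2024), 2591–2597; arXiv:2206.11201.
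- **[LT24b]** F. Liu and P. Tsiotras, *Optimal covariance steering for continuous-time linear stochastic systems with multiplicative noise*, IEEE Trans. Automat. Control 69 (2024), 7247–7254; arXiv:2206.11735.
- **[Pil26]** J. Pilipovsky, *Free final time adaptive mesh covariance steering via sequential convex programming*, arXiv:2603.14868 (2026).
- **[PZ03]** E. Priola and J. Zabczyk, *Null controllability with vanishing energy*, SIAM J. Control Optim. 42 (2003), 1013–1032.
- **[SLGT26]** A. Selim, F. Liu, S. Ganguly, and P. Tsiotras, *Continuous-time covariance steering with common free-final time: finite-horizon solutions and infinite-horizon limits*, arXiv:2608.10267 (2026).
- **[Wil71]** J. C. Willems, *Least squares stationary optimal control and the algebraic Riccati equation*, IEEE Trans. Automat. Control 16 (1971), 621–634.

## Appendix A

**Proof of Proposition 4.1.**

**Step 1** (Continuity of the initial co-state). Let $(\Sigma^Y,\Pi^Y)$ solve (4) with initial value $(\Sigma_0,Y)$. Let $\Omega\subset(0,\infty)\times\mathbb S^n$ be the open set of pairs $(T,Y)$ for which this solution exists on $[0,T]$. The map

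$$
\Omega\to\mathbb R\times\mathbb S^n,\qquad (T,Y)\mapsto\big(T,\Sigma^Y(T)\big),
$$

is continuous, and it is injective by (3) and Fact 3.1. By invariance of domain [Hat02, Theorem 2B.3], a continuous injection from an open subset of $\mathbb R^N$ into $\mathbb R^N$ is a homeomorphism onto its image. Evaluating the inverse at $(T,\Sigma_{\rm f})$ shows that $Y_T:=\Pi_T(0)$ is continuous in $T$.

**Step 2** (The derivative of $V$). On $\Omega$, define the smooth function

$$
L(T,Y)=\frac12\Big(\varpi T+\operatorname{tr}(Y\Sigma_0)-\operatorname{tr}\big(\Pi^Y(T)\Sigma_{\rm f}\big)+\int_0^T\operatorname{tr}\big(\Pi^Y(t)D\big)\,dt\Big).
$$

Integrating (5) gives $L(T,Y)\le V(T)$, with equality for $Y=Y_T$. By (4) and (6),

$$
\partial_TL(T,Y)=H\big(\Sigma_{\rm f},\Pi^Y(T)\big),
$$

which equals $H_T$ at $Y=Y_T$.

For $\tau$ near $T$, Step 1 places the pairs $(\tau,Y_T)$, $(T,Y_\tau)$, and $(\tau,Y_\tau)$ in a ball in $\Omega$ centered at $(T,Y_T)$. Hence

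$$
L(\tau,Y_T)-L(T,Y_T)\ \le\ V(\tau)-V(T)\ \le\ L(\tau,Y_\tau)-L(T,Y_\tau).
$$

By the mean value theorem and Step 1, both outer expressions equal $(\tau-T)(H_T+o(1))$ as $\tau\to T$. Thus $V'(T)=H_T$.

**Step 3** (Short horizons). Let $T\le1$, and run (1) with the optimal feedback. Then $\mathbb E\int_0^T\|u\|^2dt\le2\|R^{-1}\|V(T)$, and

$$
x(T)-x(0)=(e^{AT}-I)x(0)+\int_0^Te^{A(T-s)}Bu(s)\,ds+\int_0^Te^{A(T-s)}\Gamma\,dw(s).
$$

The Cauchy–Schwarz inequality and the Itô isometry give

$$
\mathbb E\|x(T)-x(0)\|^2\le CT\big(1+V(T)\big). \tag{8}
$$

Since $\Sigma_0\ne\Sigma_{\rm f}$, there is a unit vector $v$ for which

$$
\delta:=\big|(v^\top\Sigma_{\rm f}v)^{1/2}-(v^\top\Sigma_0v)^{1/2}\big|>0 .
$$

By the triangle inequality in $L^2$, the left side of (8) is at least $\delta^2$. Hence $V(T)\ge\delta^2/(CT)-1$, which diverges as $T\to0^+$. ∎

## Appendix B

We use the following observation twice. If $f$ is continuous and a solution of $\dot y=f(y)$ converges as $t\to\infty$, then $f$ vanishes at the limit. To see this, let $t\to\infty$ in $y(t+1)-y(t)=\int_t^{t+1}f(y(s))\,ds$.

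**Proof of Theorem 5.1.** Since $\mathcal R(P)=0$, every $X\in\mathbb S^n$ satisfies

$$
\mathcal R(P+X)=F^\top X+XF-XGX. \tag{9}
$$

Feedback preserves controllability, so $(F,B)$ is controllable. The two Gramians

$$
W(t)=\int_0^te^{-Fs}Ge^{-F^\top s}\,ds,\qquad
M(t)=e^{Ft}W(t)e^{F^\top t}=\int_0^te^{Fs}Ge^{F^\top s}\,ds \tag{10}
$$

are therefore positive definite for $t>0$. Both are nondecreasing in $t$.

**Step 1** (The inverse Gramian vanishes). The matrix $Z(t)=W(t)^{-1}$ is nonincreasing, so it has a limit $Z_\infty\succeq0$. From $\dot W=G-FW-WF^\top$ and (9), we get

$$
\dot Z=-Z\dot WZ=\mathcal R(P+Z).
$$

Hence $\mathcal R(P+Z_\infty)=0$. The maximality of $P$ forces $Z_\infty=0$.

**Step 2** (A formula for the initial co-state). Fix $T$, and put $X(t)=\Pi_T(t)-P$. Let $\Psi$ be the transition matrix of the optimal closed loop. By (4) and (9),

$$
\dot\Psi=(F-GX)\Psi,\qquad \dot X=-F^\top X-X(F-GX).
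$$

It follows that $\frac{d}{dt}(X\Psi)=-F^\top X\Psi$, so $X(t)\Psi(t)=e^{-F^\top t}X(0)$. Then $\dot\Psi=F\Psi-Ge^{-F^\top t}X(0)$, and variation of constants gives

$$
\Psi(T)=e^{FT}\big(I-W(T)X(0)\big). \tag{11}
$$

Solving for $X(0)$, we obtain

$$
\Pi_T(0)-P=Z(T)-Z(T)e^{-FT}\Psi(T). \tag{12}
$$

**Step 3** (Passage to the limit). By (3) and the terminal constraint, $\Psi(T)\Sigma_0\Psi(T)^\top\preceq\Sigma_{\rm f}$. Together with (10), this gives, for $T\ge1$,

$$
\|\Psi(T)\|^2\le\|\Sigma_0^{-1}\|\,\|\Sigma_{\rm f}\|,\qquad
\|Z(T)^{1/2}e^{-FT}\|^2=\|M(T)^{-1}\|\le\|M(1)^{-1}\| .
$$

Inserting both bounds in (12) and using Step 1, we find

$$
\|\Pi_T(0)-P\|\le\|Z(T)\|+C\|Z(T)\|^{1/2}\longrightarrow0 .
$$

Consequently, by (6) and $\mathcal R(P)=0$,

$$
H_T=H\big(\Sigma_0,\Pi_T(0)\big)\longrightarrow H(\Sigma_0,P)=\tfrac12\big(\varpi+\operatorname{tr}(PD)\big).
$$

The limit is nonnegative because $P,D\succeq0$.

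Finally, the solution of (4) starting at $(\Sigma_0,P)$ is $(\Sigma_\star,P)$, with $\Sigma_\star$ given by (7), and it exists for all $t\ge0$. Continuous dependence on initial values gives $\Sigma_T\to\Sigma_\star$ uniformly on bounded intervals. ∎

**Proof of Theorem 5.2.** By Theorem 5.1, an asymptotic Hamiltonian-zero exists exactly when $\varpi=0$ and $\operatorname{tr}(PD)=0$. It remains to show that $\operatorname{tr}(PD)=0$ if and only if $\mathcal G_\infty\ne\varnothing$.

Suppose that $S\in\mathcal G_\infty$. Identity (5), with $\Pi\equiv P$, $K\equiv0$, and $\Sigma\equiv S$, reads

$$
0=\operatorname{tr}(PD)+\operatorname{tr}(K_P^\top RK_PS).
$$

Both terms are nonnegative, so $\operatorname{tr}(PD)=0$.

Conversely, suppose that $\operatorname{tr}(PD)=0$. By Assumption 3.1, the solution of (7) converges to $\Sigma_\infty\succ0$, so $F\Sigma_\infty+\Sigma_\infty F^\top+D=0$. Identity (5), with $\Pi\equiv P$, $K\equiv K_P$, and $\Sigma\equiv\Sigma_\infty$, reads

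$$
\operatorname{tr}\big((Q+K_P^\top RK_P)\Sigma_\infty\big)=\operatorname{tr}(PD)=0 .
$$

Since $\Sigma_\infty\succ0$ and $R\succ0$, this forces $Q=0$ and $K_P=0$. Hence $F=A$ and $\Sigma_\infty\in\mathcal G_\infty$. ∎

## Appendix C

**Proof of Theorem 4.1.** By Theorem 5.1, $H_T\to H_\infty\ge\varpi/2\ge0$. In case (a), this gives $H_\infty>0$.

In case (b), $\operatorname{tr}(QS)>0$ for every $S\succ0$, so $\mathcal G_\infty=\varnothing$. In case (c), $\mathcal G_\infty=\varnothing$ by definition. In both cases Theorem 5.2 excludes $H_\infty=0$, so again $H_\infty>0$.

By Proposition 4.1, $V'(T)\to H_\infty>0$, and hence $V(T)\to\infty$ as $T\to\infty$. The same proposition gives $V(T)\to\infty$ as $T\to0^+$. The differentiable function $V$ therefore attains its minimum at some $T^*\in(0,\infty)$, where $H_{T^*}=V'(T^*)=0$. ∎
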